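\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nm}{N_{\max}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{An elementary proof of exact recovery for the densest subgraph and densest submatrix relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bombina and Ames showed that a nuclear norm relaxation recovers a dense subgraph or submatrix planted in random noise, provided that the gap between the two densities is large enough. We give a short proof of their guarantees. It consists of one comparison of objective values and one count of closed walks, and it uses no Lagrange multipliers and no tail bound other than Markov's inequality. The subgraph theorem is obtained exactly as stated. The submatrix theorem is obtained under its stated hypothesis, for the regularization parameter used in its original proof. A different parameter is printed in the statement of that theorem. We show that the printed choice can fail for very elongated blocks, and that it succeeds under an extra condition which our counterexample shows to be sharp up to a logarithmic factor.
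\end{abstract}

\section{Introduction}

The \emph{densest $k$-subgraph problem} asks for $k$ nodes of a given graph that span as many edges as possible. The \emph{densest submatrix problem} asks for $m$ rows and $n$ columns of a binary matrix that meet in as many ones as possible. Both are NP-hard, but convex relaxations solve them on many random inputs containing a planted solution. Ames and Vavasis~\cite{AV} established this for planted cliques and bicliques using nuclear norm minimization, and Ames~\cite{Ames} allowed the planted subgraph to have missing edges. Bombina and Ames~\cite{BA} then gave a guarantee that reaches blocks of polylogarithmic size when the noise is sparse. Our purpose is to simplify its proof.

The argument in~\cite{BA} solves the Karush--Kuhn--Tucker conditions. The multipliers are defined in six cases and completed by solving a linear system. The resulting matrix has dependent entries, so its norm is estimated in eight pieces, using the scalar Bernstein inequality, the matrix Bernstein inequality~\cite{Tropp} and a theorem of Bandeira and van Handel~\cite{BvH}. The recent extension to many planted blocks by Olanubi, Agar and Ames~\cite{OAA} also constructs multipliers, as does the analysis of a related semidefinite program by Hajek, Wu and Xu~\cite{HWX}.

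The simplest arguments that we know for results of this kind, and the closest to ours, are those of Chen, Sanghavi and Xu~\cite{CSX} and Chen and Xu~\cite{CX}, which concern different convex programs. They project the noise away from the planted singular vectors to obtain a subgradient of the nuclear norm. They then control it with Bernstein's inequality and with spectral norm bounds from random matrix theory.

We take the projection from~\cite{CSX,CX} and dispense with both of these outside tools. A very crude form of the walk counting of F\"uredi and Koml\'os~\cite{FK}, which records only whether each step uses a new edge or an old one, is already accurate enough for the theorems of~\cite{BA} at every density. When it is carried out on a multigraph, the same count bounds rectangular matrices, symmetric matrices and scalar sums. The resulting inequality is not new: up to constants, it follows from the matrix Bernstein inequality. Its direct proof, however, takes two paragraphs, and with it the whole argument rests only on the singular value decomposition and Markov's inequality.

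Sections~\ref{sec:graph} and~\ref{sec:matrix} state the guarantees, including a necessary correction to the statement of~\cite[Theorem~3.1]{BA}. Section~\ref{sec:proof} and Appendix~\ref{app:walks} contain the proof. Section~\ref{sec:penalty} deals only with the correction.

\section{Relaxation and Recovery for the Densest $k$-Subgraph Problem}
\label{sec:graph}

We write $J$ for the all-ones matrix, $\ip{X}{Y}=\sum_{i,j}X_{ij}Y_{ij}$ for the inner product, $\|X\|$ for the largest singular value of $X$, and $\|X\|_*$ for the sum of its singular values. Inequalities between matrices are entrywise. Given a binary matrix $A$, let $\Omega$ be the set of positions of its zeros, and let $P_\Omega$ be the map that sets all entries outside $\Omega$ to zero.

For a graph $G$ on $[N]=\{1,\dots,N\}$, let $A$ be its adjacency matrix plus the identity. The relaxation studied in~\cite{Ames,BA} is
\begin{equation}\label{eq:graph-rel}
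\begin{array}{ll}
\min & \|X\|_*+\gamma\ip{J}{Y}\\
\text{s.t.} & \ip{J}{X}=k^2,\quad P_\Omega(X-Y)=0,\quad 0\le X\le J,\quad Y\ge0,
\end{array}
\end{equation}
with regularization parameter $\gamma>0$.

\begin{definition}
Fix a $k$-set $V^*\subseteq[N]$ and $0\le p<q\le1$. In the \emph{planted dense $k$-subgraph model}, pairs of distinct nodes are joined independently, with probability $q$ if both lie in $V^*$ and with probability $p$ otherwise.
\end{definition}

Let $v$ be the characteristic vector of $V^*$, and put $X^*=vv^T$ and $Y^*=P_\Omega(X^*)$. Throughout, $\sigma_p^2=p(1-p)$, $\sigma_q^2=q(1-q)$ and $c_1=2000$. We have not optimized the constants. The following is~\cite[Theorem~2.1]{BA}.

\begin{theorem}\label{thm:graph}
Let $G$ be drawn from the planted dense $k$-subgraph model, where $N\ge3$ and
\begin{equation}\label{eq:graph-gap}
q-p\ge c_1\max\left\{\sqrt{\max\{\sigma_q^2,\sigma_p^2\}\frac{\log N}{k}},\ \frac{\log N}{k}\sqrt{\sigma_p^2N},\ \frac{(\log N)^{3/2}}{k}\right\}.
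\end{equation}
With probability at least $1-4N^{-3}$, the set $V^*$ induces the unique densest $k$-subgraph of $G$, and $(X^*,Y^*)$ is the unique optimal solution of~\eqref{eq:graph-rel} for every $\gamma=t/((q-p)k)$ with $2\le t\le12$.
\end{theorem}

For fixed $0<p<q$, condition~\eqref{eq:graph-gap} requires $k$ to be at least of order $\sqrt N\log N$. For fixed $q$ and $p\le(\log N)/N$, it requires order $(\log N)^{3/2}$. Our proof uses only the weaker condition~\eqref{eq:weak} below, which lowers these orders to $\sqrt{N\log N}$ and $\log N$. It also does not need $p$ to be bounded away from $1$, as is assumed in~\cite[Lemma~4.4]{BA}.

\section{Relaxation and Recovery for the Densest Submatrix Problem}
\label{sec:matrix}

For a binary $M\times N$ matrix $A$, the corresponding relaxation is
\begin{equation}\label{eq:rel}
\begin{array}{ll}
\min & \|X\|_*+\gamma\ip{J}{Y}\\
\text{s.t.} & \ip{J}{X}=mn,\quad P_\Omega(X-Y)=0,\quad 0\le X\le J,\quad Y\ge0.
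\end{array}
\end{equation}

\begin{definition}
Fix an $m$-set $U^*\subseteq[M]$, an $n$-set $V^*\subseteq[N]$ and $0\le p<q\le1$. In the \emph{planted dense $m\times n$-submatrix model}, the entries of $A$ are independent Bernoulli variables, with mean $q$ on the block $U^*\times V^*$ and mean $p$ elsewhere.
\end{definition}

Let $u,v$ be the characteristic vectors of $U^*,V^*$, and put $X^*=uv^T$, $Y^*=P_\Omega(X^*)$ and $\Nm=\max\{M,N\}$. Transposing if necessary, we assume from now on that $m\le n$.

\begin{theorem}\label{thm:matrix}
Let $A$ be drawn from the planted dense $m\times n$-submatrix model, where $\Nm\ge3$ and
\begin{equation}\label{eq:gap}
q-p\ge c_1\max\left\{\sqrt{\max\{\sigma_q^2,\sigma_p^2\}\frac{\log\Nm}{m}},\ \frac{\log\Nm}{m}\sqrt{\sigma_p^2\Nm},\ \frac{(\log\Nm)^{3/2}}{m}\right\}.
\end{equation}
With probability at least $1-4\Nm^{-3}$, the block $U^*\times V^*$ is the unique densest $m\times n$-submatrix of $A$, and $(X^*,Y^*)$ is the unique optimal solution of~\eqref{eq:rel} for every $\gamma=t/((q-p)\sqrt{mn})$ with $2\le t\le12$.
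\end{theorem}

This is~\cite[Theorem~3.1]{BA} with one difference. Our scaling of $\gamma$ is the one used in the proof of that theorem~\cite[Sections~4.1 and~4.2]{BA}, and also in~\cite[Theorem~3.2]{Ames} and~\cite[Theorem~2.1]{OAA}. The statement printed in~\cite{BA} has $\gamma=t/((q-p)m)$ instead. The two agree for square blocks, but \emph{the printed statement is false in general}. The next theorem gives a range in which it holds, and a counterexample.

\begin{theorem}\label{thm:printed}
Let $\gamma=t/((q-p)m)$.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{thm:matrix} holds for this $\gamma$ and all $2\le t\le12$ if, in addition to the hypotheses of that theorem,
\begin{equation}\label{eq:extra}
q-p\ge c_1^2\,\frac{\sigma_q}{q}\,\frac{\sqrt n\,(\log\Nm)^{3/2}}{m^2}.
\end{equation}
\item[(b)] Let $M=N=2n$, $q=1/2$, $p=1/N$ and $(\log N)^2\le m=o(N^{1/4})$. Then~\eqref{eq:gap} holds for large $N$, whatever the constant $c_1$. However, for every fixed $t>0$, the probability that $(X^*,Y^*)$ is optimal for~\eqref{eq:rel} tends to zero.
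\end{enumerate}
\end{theorem}

Condition~\eqref{eq:extra} already follows from~\eqref{eq:gap} if $n\le m\log\Nm$ or if $\sigma_q\le\sigma_p\log\Nm$. To see this, bound $q(q-p)\ge(q-p)^2$ from below by multiplying the third lower bound in~\eqref{eq:gap} by the first or the second, respectively. In the setting of~(b), condition~\eqref{eq:extra} asks for $m$ to be at least of order $N^{1/4}(\log N)^{3/4}$, so it is sharp there up to the logarithm.

\section{Proof of the Recovery Guarantees}
\label{sec:proof}

We prove Theorems~\ref{thm:graph} and~\ref{thm:matrix} together, taking $M=N$, $m=n=k$ and $u=v$ in the graph case. For fixed $X$, the unique best choice of $Y$ is $P_\Omega(X)$, whose entries sum to $mn-\ip AX$. It therefore suffices to show that $X^*$ is the unique minimizer of
\[
f_A(X)=\|X\|_*-\gamma\ip AX\qquad\text{on}\qquad \F=\{X:\ 0\le X\le J,\ \ip JX=mn\}.
\]
This also gives the claims about the densest subgraph and submatrix, because the indicator matrices of all $m\times n$ blocks lie in $\F$ and have the same nuclear norm $\sqrt{mn}$.

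We start with a deterministic condition for optimality. The choice of $Z$ in its proof comes from~\cite{CSX,CX}.

\begin{theorem}\label{thm:det}
Let $A=pJ+\delta X^*+R$ be any real matrix, and let $\delta,\gamma>0$. If
\begin{equation}\label{eq:det}
\varepsilon(R):=\max\left\{\frac{\|Rv\|_\infty}{n},\frac{\|R^Tu\|_\infty}{m}\right\}\le\frac{\delta}{16},
\qquad \gamma\|R\|\le1,\qquad \gamma\delta\sqrt{mn}\ge2,
\end{equation}
then $X^*$ is the unique minimizer of $f_A$ on $\F$.
\end{theorem}

\begin{proof}
Using the orthogonal projections $P=uu^T/m$ and $Q=vv^T/n$, set
\[
W=(I-P)R(I-Q),\qquad Z=\frac{X^*}{\sqrt{mn}}+\gamma W.
\]
The two summands of $Z$ have norm at most $1$, orthogonal row spaces and orthogonal column spaces, so $\|Z\|\le1$. Expanding $X$ in its singular value decomposition gives $\ip ZX\le\|X\|_*$ for all $X$, with equality at $X^*$. Also, every entry of $PR$, $RQ$ and $PRQ$ is at most $\varepsilon(R)$ in absolute value. Hence every entry of $R-W=PR+RQ-PRQ$ is at most $3\delta/16$ in absolute value.

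Let $X\in\F$ with $X\ne X^*$. The matrix $D=X-X^*$ is nonpositive on the block, is nonnegative off it, and has $\ip JD=0$. Thus $s:=-\ip{X^*}{D}=\frac12\sum_{i,j}|D_{ij}|>0$, and
\[
f_A(X)-f_A(X^*)\ge\ip{Z-\gamma A}{D}
=\Big(\gamma\delta-\frac1{\sqrt{mn}}\Big)s-\gamma\ip{R-W}{D}
\ge\frac{\gamma\delta s}{2}-\frac{3\gamma\delta s}{8}>0.\qedhere
\]
\end{proof}

\subsection{A bound on the noise}

One lemma controls both $\|R\|$ and $\varepsilon(R)$. It is proved in Appendix~\ref{app:walks}.

\begin{lemma}\label{lem:walks}
Consider a finite multigraph on $d$ vertices, with loops allowed and counted once. Give its edges independent mean zero values $\xi_e\in[-1,1]$, and suppose that the variances of the edges at each vertex sum to at most $\nu$. Let $S$ be the symmetric matrix in which $S_{xy}$ is the sum of $\xi_e$ over the edges joining $x$ and $y$. Then, for every integer $L\ge1$,
\[
\Pr\big(\|S\|>15(\sqrt{\nu L}+L)\big)\le d\,e^{-4L}.
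\]
\end{lemma}

Put $L=\lceil\log\Nm\rceil$. Let $R$ be an $M\times N$ matrix with independent mean zero entries in $[-1,1]$, of variance $\alpha^2$ on the block and $\sigma_p^2$ elsewhere. We apply the lemma in two ways.
\begin{itemize}
\item For the complete bipartite graph on the rows and columns, $S=\left(\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right)$ has norm $\|R\|$, and we may take $\nu=\alpha^2n+\sigma_p^2\Nm$.
\item For a single vertex with $n$ or $m$ loops, $S$ is a scalar sum. This covers each of the $M+N$ entries of $Rv$ and $R^Tu$, with $\nu$ equal to $\max\{\alpha,\sigma_p\}^2$ times the number of loops.
\end{itemize}
The failure probabilities total at most $2(M+N)e^{-4L}\le4\Nm^{-3}$. Outside these events, since $m\le n$,
\begin{equation}\label{eq:noise}
\|R\|\le16\big(\alpha\sqrt{nL}+\sigma_p\sqrt{\Nm L}+L\big),\qquad
\varepsilon(R)\le16\Big(\max\{\alpha,\sigma_p\}\sqrt{\frac Lm}+\frac Lm\Big).
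\end{equation}

In the graph case $R$ is symmetric, its entries above the diagonal are as before, and its diagonal entries are fixed numbers in $[-1,1]$. We then omit the diagonal and use the complete graph on $[N]$ in place of the bipartite graph. Restoring the diagonal changes $\|R\|$ and each entry of $Rv$ by at most $1\le L$. The constant $16$ allows for this, so~\eqref{eq:noise} holds with the same probability.

\subsection{Verification of the optimality condition}

Let $\delta=q-p$. Since $1\le\log\Nm\le L\le2\log\Nm$, the gap condition~\eqref{eq:gap} gives
\begin{equation}\label{eq:weak}
\max\big\{\sigma_q\sqrt{mL},\ \sigma_p\sqrt{\Nm L},\ L\big\}\le\frac{\delta m}{1000}.
\end{equation}
Apply~\eqref{eq:noise} to $R=A-pJ-\delta X^*$, for which $\alpha=\sigma_q$. With probability at least $1-4\Nm^{-3}$,
\[
\varepsilon(R)\le\frac{32\,\delta}{1000}\le\frac{\delta}{16},\qquad
\|R\|\le\frac{48\,\delta\sqrt{mn}}{1000}\le\frac{\delta\sqrt{mn}}{12}.
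\]
On this event~\eqref{eq:det} holds for every $\gamma=t/(\delta\sqrt{mn})$ with $2\le t\le12$. Theorems~\ref{thm:graph} and~\ref{thm:matrix} follow.\qed

\section{The Regularization Parameter for Elongated Blocks}
\label{sec:penalty}

We now prove Theorem~\ref{thm:printed}. In this section $\delta=q-p$ and $\gamma=t/(\delta m)$.

\subsection{Recovery under the extra condition}

The larger value of $\gamma$ calls for a smaller $\|R\|$, which we obtain by scaling down the planted block. This relies on the monotonicity familiar from semirandom models; see~\cite{FKr} and~\cite[Lemma~1]{CSX}. Let
\[
\eta=\max\{\delta\sqrt{m/n},\ 1000L/m\},\qquad h=\sigma_q/q.
\]
By~\eqref{eq:weak}, we have $\eta\le\delta$ and $h\sqrt{L/m}\le1/1000$. Form $B$ from $A$ by multiplying the entries in the block by $(p+\eta)/q\le1$. The matrix $A-B$ is nonnegative and supported on the block, so
\[
f_A(X)-f_A(X^*)\ge f_B(X)-f_B(X^*)\qquad\text{for all }X\in\F.
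\]
It is thus enough to apply Theorem~\ref{thm:det} to $B=pJ+\eta X^*+R$, with $\eta$ in place of $\delta$.

With probability at least $1-4\Nm^{-3}$, this $R$ satisfies~\eqref{eq:noise} with $\alpha=(p+\eta)h$. Here $\alpha\le\sigma_p+\eta h$, because $p^2(1-q)/q\le p(1-p)$. By~\eqref{eq:weak} we also have $\sigma_p\sqrt{L/m}\le\delta\sqrt{m/\Nm}/1000\le\eta/1000$. Therefore
\[
\varepsilon(R)\le16\big(\sigma_p\sqrt{L/m}+\eta h\sqrt{L/m}+L/m\big)\le\frac{48\,\eta}{1000}\le\frac{\eta}{16}.
\]
Next, using~\eqref{eq:extra} for the second term of the maximum,
\[
\eta h\sqrt{nL}=\max\big\{\delta h\sqrt{mL},\ 1000\,h\sqrt n\,L^{3/2}/m\big\}\le\frac{\delta m}{1000}.
\]
It follows that
\[
\|R\|\le16\big(\eta h\sqrt{nL}+2\sigma_p\sqrt{\Nm L}+L\big)\le\frac{64\,\delta m}{1000}\le\frac{\delta m}{12}.
\]
For $2\le t\le12$ we conclude that $\gamma\|R\|\le1$ and $\gamma\eta\sqrt{mn}\ge\gamma\delta m\ge2$. This proves~(a).\qed

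\subsection{A counterexample}

For the parameters in~(b), the left side of~\eqref{eq:gap} tends to $1/2$ and the right side tends to $0$. We exhibit a better feasible point, as is done for a semidefinite program in~\cite{HWX}.

With probability at least $1-e^{-m/2}$, some column $j\notin V^*$ has a one in a row of $U^*$. By Chebyshev's inequality, with probability at least $1-4/(mn)$ the number $z$ of zeros in the block is at least $mn/4$. Suppose that both events occur and that $n\ge4$. With $e_j$ the $j$th standard basis vector, let
\[
X=u(v+e_j)^T-\frac mz\,Y^*.
\]
Since $Y^*$ is the indicator matrix of the $z\ge m$ zeros in the block, we have $X\in\F$ and $\ip AX\ge\ip A{X^*}+1$. Moreover, $Y^*$ has rank at most $m$ and Frobenius norm $\sqrt z$, so $\|Y^*\|_*\le\sqrt{mz}$. Hence
\[
f_A(X)-f_A(X^*)\le\sqrt{m(n+1)}-\sqrt{mn}+\frac{m^{3/2}}{\sqrt z}-\gamma\le\frac{3m}{\sqrt n}-\frac{2t}{m}.
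\]
This is negative for large $N$, because $m^2=o(\sqrt n)$. This proves~(b).\qed

\section{Conclusions}

The guarantees of Bombina and Ames depend on the noise only through its spectral norm and its averages over the planted rows and columns, and one elementary count bounds both. The regularization parameter should scale inversely with the geometric mean of the sides of the block, since the shorter side can give a value that is too large.

For dense noise, the count overestimates the spectral norm by a factor of order $\sqrt{\log N}$. The hypotheses of~\cite{BA} leave room for this loss, and a sharper estimate such as that of~\cite{BvH} can be used in Theorem~\ref{thm:det} when it matters. We have not determined the correct power of the logarithm in~\eqref{eq:extra}.

\appendix
\section{Proof of Lemma~\ref{lem:walks}}
\label{app:walks}

Since $S$ is symmetric, $\|S\|^{2L}\le\tr S^{2L}$. The trace is the sum of $\xi_{e_1}\cdots\xi_{e_{2L}}$ over all closed walks of length $2L$, where a walk is specified by its starting vertex and its sequence of edges. Define the \emph{weight} of a walk to be the product of $\Var\xi_e$ over its distinct edges. If a walk uses some edge exactly once, its term has mean zero. Any other walk has at most $L$ distinct edges, and the mean of its term is at most its weight, because $|\E\,\xi_e^i|\le\Var\xi_e$ for $i\ge2$.

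Fix the starting vertex and the set $T\subseteq[2L]$ of steps at which an edge is used for the first time, where $j=|T|\le L$. Build all such walks, closed or not, one step at a time. A step in $T$ chooses an edge at the current vertex and contributes its variance, so it multiplies the total weight by at most $\nu$. A step outside $T$ chooses one of the at most $L$ edges already used and contributes no new factor, so it multiplies the total weight by at most $L$. With $r=\sqrt{\nu L}+L$, these walks therefore have total weight at most
\[
\nu^jL^{2L-j}=(\sqrt{\nu L})^{2j}L^{2L-2j}\le r^{2L}.
\]
There are $d$ starting vertices and at most $2^{2L}$ sets $T$, so $\E\|S\|^{2L}\le d\,(2r)^{2L}$. Markov's inequality gives $\Pr(\|S\|>15r)\le d\,(2/15)^{2L}\le d\,e^{-4L}$.\qed

\end{document}
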